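# A Note on a Short Proof of the Formula for the Radius of Robust Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible program with finitely many real-valued convex constraints on $\mathbb R^n$. Each constraint is subject to affine perturbations from a multiple of one compact convex set that has the origin in its interior. Li and Wang expressed the radius of robust feasibility of this program through the Minkowski functional of that set. We give a short proof of their formula under the same hypotheses. The proof uses the existence of subgradients and one Euclidean projection, and it produces a robust feasible point at every uncertainty level below the radius.

*Mathematics Subject Classification.* 90C25, 90C31

*Keywords.* Radius of robust feasibility; Convex inequalities; Epigraphical set; Point of least norm

## 1. Introduction

Robust optimization, which goes back to Soyster [1], asks for decisions that satisfy the constraints for all data in a prescribed uncertainty set; see the monograph [2]. If the set is too large, no such decision exists. The radius of robust feasibility is the scale at which this happens.

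Goberna et al. [3] introduced the radius for linear semi-infinite programs, building on the work of Cánovas et al. [4] on the distance to ill-posedness. Ioffe [5] studied the related distance to infeasibility for convex systems. Formulas under ball uncertainty were given for linear programs in [6] and for classes of convex programs in [7]. Chuong and Jeyakumar [8] replaced the ball by a compact convex neighborhood of the origin in the linear case. Li and Wang [9, Theorem 3.1] then did so for convex programs. Later work treats further convex systems [10], conic programs [11] and mixed-integer programs [12], and is surveyed in [13].

The proof in [9] has three stages. A Farkas-type theorem turns infeasibility into membership in the closure of a cone. A lemma from [7] removes the closure by enlarging the uncertainty set. Carathéodory representations and a passage to the limit then give the formula. The arguments in [6, 11] also rest on the first two stages.

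This note proves the theorem of Li and Wang, at full strength, without any of these stages. We enlarge the epigraphical set by the uncertainty set and look at the origin. Above the claimed radius the origin is an interior point, so the constraints imply a false inequality $0\le-\varepsilon$. Below it the origin is an exterior point, and its projection $(u,t)$ onto the closure of the set gives the robust feasible point $-u/(t+\varepsilon)$.

The formula is due to [9], and the ingredients of our proof are classical. Reading consistency from the position of the origin relative to a set of coefficients is an idea found in [4]. The term $\varepsilon$ tilts a possibly vertical hyperplane, as in the usual proof that a closed convex function is the supremum of its affine minorants [14, Theorem 12.1]. Our contribution is to apply these ideas directly to the enlarged set, so that no cone has to be formed.

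Section 2 fixes the setting and writes the robust constraints as linear inequalities. Section 3 contains the proof, a comparison with earlier arguments, an example, and the criterion for the radius to be positive.

## 2. Preliminaries

We write $0_n$ for the origin of $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. The symbols $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{conv}$ denote interior, closure and convex hull. Two textbook facts will be used.

First, let $g:\mathbb R^n\to\mathbb R$ be convex, with conjugate $g^*(y):=\sup_x\{y^\top x-g(x)\}$. By definition, the epigraph $\operatorname{epi}g^*$ consists of the pairs $(y,s)$ such that $y^\top x-s\le g(x)$ for all $x$. Since $g$ has a subgradient at every point [14, Theorem 23.4],

$$g(x)=\max_{(y,s)\in\operatorname{epi}g^*}(y^\top x-s),\qquad x\in\mathbb R^n. \tag{1}$$

Second, a nonempty closed convex set $C\subset\mathbb R^{n+1}$ has a point $c$ of least norm, and

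$$c^\top v\ge\|c\|^2,\qquad v\in C. \tag{2}$$

Indeed, $c$ exists by compactness, and the derivative of $\lambda\mapsto\|c+\lambda(v-c)\|^2$ at $\lambda=0$ is nonnegative.

The setting is that of [9]. Let $J=\{1,\dots,q\}$, let $\bar f,\bar g_j:\mathbb R^n\to\mathbb R$ be convex, and let $(\bar a_j,\bar b_j)\in\mathbb R^{n+1}$ for $j\in J$. Let $Z\subset\mathbb R^{n+1}$ be compact and convex with $0_{n+1}\in\operatorname{int}Z$. Its Minkowski functional is

$$\phi_Z(v):=\inf\{\beta>0:v\in\beta Z\}.$$

For $\alpha\ge0$, put $U_j^\alpha:=(\bar a_j,\bar b_j)+\alpha Z$ and consider the robust program

$$(\mathrm{RP}_\alpha)\qquad \min_{x\in\mathbb R^n}\bar f(x)\quad\text{s.t.}\quad \bar g_j(x)+a^\top x-b\le0,\quad\forall (a,b)\in U_j^\alpha,\ j\in J.$$

Its constraints amount to $G_\alpha(x)\le0$, where

$$G_\alpha(x):=\max\{\bar g_j(x)+a^\top x-b:(a,b)\in U_j^\alpha,\ j\in J\}\in\mathbb R.$$

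**Definition 2.1** ([9]). The *epigraphical set* of the nominal problem $(\mathrm{RP}_0)$ is

$$E:=\operatorname{conv}\bigcup_{j\in J}\big(\operatorname{epi}\bar g_j^*+(\bar a_j,\bar b_j)\big).$$

**Definition 2.2** ([3, 9]). The *radius of robust feasibility* is

$$\rho:=\sup\{\alpha\ge0:(\mathrm{RP}_\alpha)\text{ is feasible}\}.$$

Put $C_\alpha:=\operatorname{cl}(E+\alpha Z)$. This set is nonempty, closed and convex. Like the epigraphs from which it is built, it is stable under increasing the last coordinate.

**Lemma 2.3.** *For all $\alpha\ge0$ and $x\in\mathbb R^n$,*

$$G_\alpha(x)=\sup_{(y,s)\in C_\alpha}(y^\top x-s). \tag{3}$$

*Proof.* The supremum of a linear functional is unchanged by taking convex hulls or closures, and it is additive over sums of sets. By (1), the right side of (3) therefore equals

$$\max_{j\in J}\big(\bar g_j(x)+\bar a_j^\top x-\bar b_j\big)+\max_{(a,b)\in\alpha Z}(a^\top x-b)=G_\alpha(x).\qquad\square$$

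## 3. Main Results

**Theorem 3.1** (Li and Wang [9, Theorem 3.1]). *In the setting of Section 2, if $(\mathrm{RP}_0)$ is feasible, then*

$$\rho=\inf_{(y,s)\in E}\phi_Z(-y,-s).$$

*Proof.* By the definition of $\phi_Z$, the right side is

$$r:=\inf\{\beta>0:0_{n+1}\in E+\beta Z\}.$$

Since $(\mathrm{RP}_0)$ is feasible, it suffices to show that $(\mathrm{RP}_\alpha)$ is infeasible for $\alpha>r$ and feasible for $0\le\alpha<r$. Note that $\lambda Z+\mu Z=(\lambda+\mu)Z$ for $\lambda,\mu\ge0$, because $Z$ is convex.

Let $\alpha>r$. Choose $\beta\in(0,\alpha)$ with $0_{n+1}\in E+\beta Z$. Then $C_\alpha$ contains the neighborhood $(\alpha-\beta)Z$ of the origin, and hence a point $(0_n,-\varepsilon)$ with $\varepsilon>0$. By (3), $G_\alpha\ge\varepsilon$ everywhere, so $(\mathrm{RP}_\alpha)$ is infeasible.

Let $0\le\alpha<r$. Choose $\beta\in(\alpha,r)$. As $0_{n+1}\notin E+\beta Z$, the set $E+\alpha Z$ misses the neighborhood $-(\beta-\alpha)Z$ of the origin. Hence the point $c=(u,t)$ of least norm in $C_\alpha$ is nonzero. Also $t\ge0$, since otherwise $(u,0)$ would be a shorter point of $C_\alpha$. Choose $\varepsilon>0$ with $\varepsilon G_\alpha(0_n)\le\|c\|^2$, and set

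$$\hat x:=-\frac{u}{t+\varepsilon}.$$

For every $(y,s)\in C_\alpha$, we have $u^\top y+ts\ge\|c\|^2$ by (2) and $-s\le G_\alpha(0_n)$ by (3). Therefore

$$(t+\varepsilon)(y^\top\hat x-s)=-(u^\top y+ts)-\varepsilon s\le-\|c\|^2+\varepsilon G_\alpha(0_n)\le0. \tag{4}$$

By (3), $G_\alpha(\hat x)\le0$, so $(\mathrm{RP}_\alpha)$ is feasible. $\square$

Inequality (4) also bounds the slack of the point just constructed.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $0\le\alpha<\rho$ and let $(u,t)$ be the point of least norm in $C_\alpha$. For every $\varepsilon>0$,*

$$G_\alpha\Big(-\frac{u}{t+\varepsilon}\Big)\le\frac{\varepsilon G_\alpha(0_n)-\|(u,t)\|^2}{t+\varepsilon},$$

*and the right side is negative when $\varepsilon$ is small enough.*

*Proof.* We showed that $(u,t)\ne0_{n+1}$ and $t\ge0$. The first inequality in (4) holds for every $\varepsilon>0$. Divide it by $t+\varepsilon$ and apply (3). $\square$

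**Remark 3.3.** **(i)** The proof in [9] applies the consistency theorem for infinite convex systems [9, Lemma 2.4] twice and Carathéodory's theorem twice. It also needs the closure-removal lemma [7, Lemma 2.2] and the continuity of $\phi_Z$. None of these is used above. Our inputs (1) and (2) are the conjugate representation and the most elementary form of separation, both of which already underlie the consistency theorem.

**(ii)** The argument is also shorter than the proof in [6], which covers only linear constraints and the Euclidean ball. There the closure-removal lemma alone (Lemma 2 of the arXiv version) takes a separation argument and a distinction between bounded and unbounded sequences of multipliers. The same is true of its later version [11, Lemma 3.1].

**(iii)** These comparisons are with the proofs as written in [6, 9, 11]. The other papers in the Introduction are cited for their results and ideas, and we have not compared their proofs line by line.

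The next example shows that $\varepsilon$ cannot be omitted from the definition of $\hat x$.

**Example 3.4.** Take $n=q=1$, $\bar g_1\equiv0$ and $(\bar a_1,\bar b_1)=(1,0)$, and let $Z$ be the closed unit disc. Then

$$G_\alpha(x)=x+\alpha\sqrt{x^2+1},\qquad E=\{1\}\times[0,\infty),$$

so Theorem 3.1 gives $\rho=1$. For $0<\alpha<1$, the point of least norm in $C_\alpha$ is $(u,t)=(1-\alpha,0)$, and $-u/t$ is undefined. Since $G_\alpha(0)=\alpha$, we may take $\varepsilon=(1-\alpha)^2/\alpha$. This gives $\hat x=-\alpha/(1-\alpha)$, and indeed

$$G_\alpha(\hat x)=\frac{\alpha}{1-\alpha}\Big(\sqrt{\alpha^2+(1-\alpha)^2}-1\Big)<0.$$

Here $G_1>0$ everywhere, so the supremum defining $\rho$ is not attained.

Li and Wang deduce from their formula that the radius is positive exactly when Slater's condition holds. This too has a direct proof, by the standard support-function form of a robust constraint.

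**Theorem 3.5** (Li and Wang [9, Theorem 3.5]). *Under the hypotheses of Theorem 3.1, $\rho>0$ if and only if some $x\in\mathbb R^n$ satisfies $\bar g_j(x)+\bar a_j^\top x-\bar b_j<0$ for all $j\in J$.*

*Proof.* We have $G_\alpha(x)=G_0(x)+\alpha p(x)$, where $p(x):=\max_{(a,b)\in Z}(a^\top x-b)$. Since $Z$ is a compact neighborhood of the origin, $0<p(x)<\infty$. Hence, for each $x$, the inequality $G_\alpha(x)\le0$ holds for some $\alpha>0$ if and only if $G_0(x)<0$. $\square$

## References

[1] A. L. Soyster, Convex programming with set-inclusive constraints and applications to inexact linear programming. Oper. Res. 21 (2013 reprints aside, originally 1973): 1154–1157.

[2] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, Robust Optimization. Princeton University Press, 2009.

[3] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, Robust solutions of multiobjective linear semi-infinite programs under constraint data uncertainty. SIAM J. Optim. 24 (2014): 1402–1419.

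[4] M. J. Cánovas, M. A. López, J. Parra and F. J. Toledo, Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems. Math. Program. 103 (2005): 95–126.

[5] A. D. Ioffe, On stability of solutions to systems of convex inequalities. J. Convex Anal. 19 (2012): 1017–1032.

[6] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, Robust solutions to multi-objective linear programs with uncertain data. Eur. J. Oper. Res. 242 (2015): 730–743; arXiv:1402.3095.

[7] M. A. Goberna, V. Jeyakumar, G. Li and N. Linh, Radius of robust feasibility formulas for classes of convex programs with uncertain polynomial constraints. Oper. Res. Lett. 44 (2016): 67–73.

[8] T. D. Chuong and V. Jeyakumar, An exact formula for radius of robust feasibility of uncertain linear programs. J. Optim. Theory Appl. 173 (2017): 203–226.

[9] X.-B. Li and Q.-L. Wang, A note on the radius of robust feasibility for uncertain convex programs. Filomat 32:19 (2018): 6809–6818.

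[10] J. Chen, J. Li, X. Li, Y. Lv and J.-C. Yao, Radius of robust feasibility of system of convex inequalities with uncertain data. J. Optim. Theory Appl. 184 (2020): 384–399.

[11] M. A. Goberna, V. Jeyakumar and G. Li, Calculating radius of robust feasibility of uncertain linear conic programs via semidefinite programs. arXiv:2007.07599 (2020).

[12] F. Liers, L. Schewe and J. Thürauf, Radius of robust feasibility for mixed-integer problems. INFORMS J. Comput. 34 (2022): 243–261.

[13] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, The radius of robust feasibility of uncertain mathematical programs: A survey and recent developments. Eur. J. Oper. Res. 296 (2022): 749–763.

[14] R. T. Rockafellar, Convex Analysis. Princeton University Press, 1970.

*Correction to reference [1]: the date should read simply (1973).*
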